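# OPTIMAL APPROXIMATION OF CURVES OF SMOOTHNESS THREE TO FIVE FROM GRIDDED DATA, FOR ALMOST ALL INTEGER RESOLUTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A curve is observed only through the colors it gives to the vertices of the grid $n^{-1}\mathbb Z^2$. Hall and Raimondo (1998) showed that local linear fits achieve $L^1$ error $n^{-4/3}$, up to logarithms. They suggested that local polynomials of degree $\gamma-1$ should achieve $n^{\varepsilon-2\gamma/(\gamma+1)}$. We prove this for every curve with nonvanishing curvature and smoothness $3\le\gamma\le5$, for all integers $n$ outside a set of density zero which may depend on the curve. Neither the curve nor the grid is randomized. The bound holds on average over every block of $N^{2(\gamma-2)/(\gamma+1)}$ consecutive integers starting at $N$. For $3\le\gamma<5$ and slightly longer blocks, the minimax average error has exact order $N^{-2\gamma/(\gamma+1)}$. The main ingredient is a spacing theorem, modulo one, for tangent lines of rational slope.

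*Key words and phrases.* Boundary estimation, digital image, geometry of numbers, local polynomial smoothing, minimax rate, rational points near curves.

## 1. Introduction.

1.1. *The higher-order problem.* Color a vertex $(x,y)\in n^{-1}\mathbb Z^2$, with $0\le x\le 1$, white if $y\le g(x)$ and black otherwise. We wish to recover $g$ from the colors. If the vertices were replaced by random points of the same density, a boundary with $\gamma$ derivatives could be recovered in $L^1$ at rate $n^{-2\gamma/(\gamma+1)}$; see Korostelev and Tsybakov (1993). The question is whether a regular grid carries as much information.

A horizontal line can be located only to within $n^{-1}$, so some curvature is needed. Assuming that $g''$ does not vanish, Hall and Raimondo (1998) obtained the random-design rate for $\gamma=2$, up to logarithms. In their Remark 2.8 they proposed that a local polynomial fit $\bar g_\gamma$ of degree $\gamma-1$ should satisfy

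$$\int_0^1|\bar g_\gamma(t)-g(t)|\,dt=O\big(n^{\varepsilon-2\gamma/(\gamma+1)}\big)\tag{1.1}$$

for each $\varepsilon>0$. We have found no published proof of (1.1) for any $\gamma>2$, even along a subsequence of $n$.

1.2. *Summary of results.* We prove (1.1) for local quadratic, cubic and quartic fits, for every curve of the corresponding smoothness with $g''\ne0$, and for almost all integers $n$. The exponents are $3/2$, $8/5$ and $5/3$. The exceptional integers form a vanishing proportion of every block $[N,N+N^\theta]$, where $\theta=\frac12$, $\frac45$ and $1$, respectively.

When $3\le\gamma<5$ and the blocks are slightly longer, a global fit removes the factor $n^\varepsilon$ from the average error, and a lower bound shows that the resulting order is exact.

We do not prove (1.1) for every $n$, or for $\gamma>5$. A uniform version for every $n$ and any $\gamma>3$ would improve the classical bound of Bambah and Chowla (1947) on gaps between sums of two squares; see Remark 2.4.

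1.3. *Role of tangent lines modulo one.* Accurate recovery requires that most short arcs have vertices very close to them on both sides. Summed over $n$, the number of such vertices is a count of rational points near a curve. That first moment is well understood, through work of Huxley (1994), Vaughan and Velani (2006), Beresnevich, Dickinson and Velani (2007) and Huang (2015). However, it allows the points to be concentrated on a few denominators. We need a second moment, which concerns pairs of rational points with the *same* denominator.

Second moments are classical when a continuous parameter is averaged. See Kendall (1948) and Colzani, Gariboldi and Gigante (2018) for translations, and Lester and Wigman (2023) for lattice points near circles. Such averages give no information about the grids $n^{-1}\mathbb Z^2$, which form a null set.

As a function of $n$, the vertex count is a sum of oscillations whose frequencies are determined by the tangent lines of rational slope. An average over a real mesh width would require these frequencies to be separated as real numbers. An average over integers requires them to be separated modulo one, which is a stronger demand.

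We establish this separation by studying a lattice of rank five under a two-parameter family of norms. The passage from points near a manifold to a family of lattices is familiar; see, for example, Beresnevich and Yang (2023). The system of inequalities in Lemma 3.2 follows Eskin, Margulis and Mozes (1998), and the removal of an exceptional subspace is in the spirit of Eskin, Margulis and Mozes (2005). The new inputs are the estimate at the critical exponent in Lemma 3.1 and the analysis near the diagonal.

## 2. Approximation on deterministic grids.

Theorem 2.1 is the spacing result. Theorem 2.2 converts it into a variance bound for vertex counts, and Theorems 2.3 and 2.4 give the convergence rates.

We write $U\ll V$ for $U=O(V)$, and $U\asymp V$ if also $V\ll U$. The number $\varepsilon>0$ is arbitrarily small and may change from line to line. Implied constants may depend on $\varepsilon$, on quantities described as fixed and on the bounds defining a function class. They do not otherwise depend on $g$.

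Let $\mathscr H(B)$ be the class of $C^3$ functions on $\mathbb R$ satisfying
$$|g'(0)|\le B,\qquad B^{-1}\le g''\le B,\qquad |g'''|\le B.$$
For an integer pair $v=(m,r)$ with $m\ge1$, define $x_v$ and $F(v)$ by
$$g'(x_v)=r/m,\qquad F(v)=rx_v-mg(x_v).$$
Thus the tangent of slope $r/m$ is the line $rx-my=F(v)$.

Fix $b\ge1$. Given $M$, $h$ and $T$, call $(v,v')$ a *coincidence* if
$$m,m'\le M,\quad |x_v|,|x_{v'}|\le b,\quad |x_v-x_{v'}|\le h,\quad \operatorname{dist}\{F(v)-F(v'),\mathbb Z\}\le T^{-1}.$$

**THEOREM 2.1.** *Let $g\in\mathscr H(B)$, $M\ge1$, $h\ge M^{-1}$ and $T>0$, and put $\tau=h(M^2T^{-1}+M^{1/2})$.*

(i) *The number of coincidences is $O\{M^{2+\varepsilon}(1+\tau)\}$.*

(ii) *If $\tau\le1$, there is a union $\mathscr E$ of $O(M^\varepsilon\tau^{1/3}h^{-1})$ intervals of length $2h$ such that only $O(M^{2+\varepsilon}\tau^{1/3})$ coincidences have $v\ne v'$ and $x_v\notin\mathscr E$.*

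REMARK 2.1. *Origins of the terms.* The pairs with $v=v'$ contribute order $M^2$. Independent uniform values of $F(v)$ modulo one would contribute a further $hM^4/T$. Part (i) says that when $T\le M^{3/2}$, no curve has substantially more coincidences than this. Part (ii) is used only to remove the factor $n^\varepsilon$ from the final rate.

For $1\le T\le N$, let $\operatorname{Av}_n$ denote the average over integers $n\in[N,N+T]$. Fix real, compactly supported $C^\infty$ functions $w$ and $\psi$, and put
$$X_n(t)=\sum_{(x,y)\in n^{-1}\mathbb Z^2}w\Big(\frac{x-t}{h}\Big)\,\psi\Big(\frac{n\{y-g(x)\}}{\delta}\Big),$$
$$V(t)=\operatorname{Av}_n\Big|X_n(t)-nh\delta\int w\int\psi\Big|^2 .$$
This is a smoothed count of vertices in a curved strip of length $h$ and height $\delta/n$, together with its variance. Define
$$A=Nh\delta,\qquad \rho=\frac{h}{\delta^2T}+\frac{h}{\delta^{1/2}}+\frac1{\delta T}+\delta^{1/2}.\tag{2.1}$$

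**THEOREM 2.2.** *Let $N^{-1/2}\le h\le1$, $\delta\le1$ and $A\ge1$. Suppose $g\in\mathscr H(B)$ is infinitely differentiable, with $|g^{(j)}|\le B_jh^{3-j}$ for all $j\ge3$ and fixed constants $B_j$. Then*
$$\int_0^1V(t)\,dt\ll N^\varepsilon A(1+\rho),\tag{2.2}$$
$$\int_0^1\min\{1,A^{-2}V(t)\}\,dt\ll A^{-1}+N^\varepsilon\rho^{1/6}.\tag{2.3}$$

Now fix $\gamma\in[3,5]$ and let $k$ be the largest integer strictly less than $\gamma$. Let $\mathscr F_\gamma(B)$ consist of the functions on $[0,1]$ satisfying
$$|f^{(j)}|\le B\quad(0\le j\le k),\qquad |f^{(k)}(x)-f^{(k)}(x')|\le B|x-x'|^{\gamma-k}.$$
Let $\mathscr G_\gamma(B)$ be the subclass on which $|f''|\ge B^{-1}$.

We consider two methods of approximation. The first is that of Hall and Raimondo. Among polynomials of degree at most $k$, choose one that miscolors the fewest vertices with $x\in[0,1]$ and $|x-t|\le n^{-2/(\gamma+1)}$. Let $\bar g_{\gamma,n}(t)$ be its value at $t$. Ties may be broken in any measurable way.

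The second method selects any member of $\mathscr F_\gamma(B)$ that reproduces the entire color pattern. Its error at $t$ is at most
$$e_n(t)=\sup\big\{|f(t)-g(t)|:\ f\in\mathscr F_\gamma(B)\text{ gives the same colors as }g\big\}.$$

**THEOREM 2.3.** *Let $3\le\gamma\le5$ and $\theta=2(\gamma-2)/(\gamma+1)$. The following bounds hold uniformly in $g\in\mathscr G_\gamma(B)$, for all large $N$.*

(i) *If $N^\theta\le T\le N$, then*
$$\operatorname{Av}_n\int_0^1|\bar g_{\gamma,n}(t)-g(t)|\,dt\ll N^{\varepsilon-2\gamma/(\gamma+1)}.$$

(ii) *Suppose $\gamma<5$, and fix $\eta>0$ and $1\le p<1+\gamma^{-1}$. If $N^{\theta+\eta}\le T\le N$, then*
$$\Big\{\operatorname{Av}_n\int_0^1e_n(t)^p\,dt\Big\}^{1/p}\ll N^{-2\gamma/(\gamma+1)}.$$

**THEOREM 2.4.** *Let $3\le\gamma\le5$, $B\ge3$ and $1\le T\le N$, with $N$ large. For any approximations $\hat g_n$, each computed from the colors on $n^{-1}\mathbb Z^2$,*
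$$\sup_{g\in\mathscr G_\gamma(B)}\operatorname{Av}_n\int_0^1|\hat g_n-g|\gg N^{-2\gamma/(\gamma+1)}.$$

REMARK 2.2. *Exceptional resolutions.* Apply Theorem 2.3(i) with $\varepsilon/2$ and use Markov's inequality. The error exceeds $n^{\varepsilon-2\gamma/(\gamma+1)}$ for only $O(TN^{-\varepsilon/2})$ integers in $[N,N+T]$. Hence (1.1) holds outside a set of density zero. Since the saving is a power of $N$, it also holds for almost all prime $n$.

REMARK 2.3. *The restriction $\gamma\le5$.* At the optimal bandwidth the strips have $\delta=N^{-(\gamma-1)/(\gamma+1)}$. Each count then involves about $h\delta^{-2}=N^\theta$ frequencies. Our argument makes these nearly orthogonal as functions of $n$, which requires at least $N^\theta$ values of $n$. So the block length in Theorem 2.3(i) is the shortest that this approach allows, and it reaches $N$ at $\gamma=5$.

REMARK 2.4. *Sums of two squares.* Suppose (1.1) held for every $n$, uniformly over $\mathscr G_\gamma(B)$. Given a large $Y$, take $n=\lfloor Y^{1/2}/2\rfloor$ and $g(x)=-(Yn^{-2}-x^2)^{1/2}$. For large $C$, the curves $g$ and $g-Cn^{\varepsilon-2\gamma/(\gamma+1)}$ would have to give different colors to some vertex. There would then be a sum of two squares within $O(Y^{1/(\gamma+1)+\varepsilon})$ of $Y$. When $\gamma>3$ this beats the exponent $1/4$ of Bambah and Chowla, which to our knowledge has not been improved.

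Theorem 2.2 does give the exponent $1/6$ at almost all points of a quadratic sequence. Fix $\alpha>0$ and a small $\eta>0$. Apply (2.2) to an arc of $x^2+y^2=\alpha$, with $h$ a small constant, $T=N$ and $\delta$ a small multiple of $N^{\eta-2/3}$. Then $(1+\rho)/A\ll N^{-\eta}$. By Chebyshev's inequality, $[\alpha n^2,\alpha n^2+n^{1/3+\eta}]$ contains a sum of two squares for almost all integers $n$.

REMARK 2.5. *Additive noise.* Suppose we observe $I\{y\le g(x)\}$ plus an error at each vertex with $|y|\le B+1$. Let the errors be independent and identically distributed, with mean zero and a moment generating function that is finite near zero. Choose the local polynomial by least squares and truncate its value to $[-B,B]$. Then Theorem 2.3(i) holds in expectation. This is proved after that theorem.

## 3. Technical arguments.

PROOF OF THEOREM 2.1. Let $\Lambda$ be the lattice of rank five consisting of the functions
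$$R(x,x')=\{rx-mg(x)\}-\{r'x'-m'g(x')\}-l,\qquad m,r,m',r',l\in\mathbb Z.$$
For a square $Q$ with sides of length $\sigma_Q=O(1)$ parallel to the axes, let $\|R\|_Q^2$ be the mean of $R^2$ over $Q$. For every $z\in Q$, and also for real coefficients,
$$\|R\|_Q\asymp|R(z)|+\sigma_Q|\nabla R(z)|+\sigma_Q^2(|m|+|m'|).\tag{3.1}$$
The upper bound is Taylor's theorem. For the lower bound, second differences in each variable control $\sigma_Q^2|m|$ and $\sigma_Q^2|m'|$, after which it suffices to consider linear functions.

A sublattice is *primitive* if it is the intersection of $\Lambda$ with a real subspace. For a primitive sublattice $W$ of rank $j$, let $\operatorname{vol}_Q(W)$ be its covolume in the norm $\|\cdot\|_Q$, and put
$$s_Q(W)=\sigma_Q^{\,j}/\operatorname{vol}_Q(W),\qquad s_Q(\{0\})=1.$$
By (3.1), $\operatorname{vol}_Q(\Lambda)\asymp\sigma_Q^6$, so that $s_Q(\Lambda)\asymp\sigma_Q^{-1}$.

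Given a primitive $\Gamma\subseteq\Lambda$, let $\alpha_j(Q)$ be the maximum of $s_Q(W)$ over primitive $W\subseteq\Gamma$ of rank $j$, or zero if there are none. Put
$$Z_\Gamma(Q,\kappa)=\#\{R\in\Gamma:\|R\|_Q\le\kappa\sigma_Q\}.$$

We use three standard facts from the geometry of numbers; see Cassels (1959) and, for the third, Lemma 5.6 of Eskin, Margulis and Mozes (1998).

(a) We have $Z_\Gamma(Q,\kappa)\asymp\max_j\kappa^j\alpha_j(Q)$. If the smallest primitive sublattice containing the counted points is $W$, of rank $j$, then $Z_\Gamma(Q,\kappa)\asymp\kappa^js_Q(W)$.

(b) For $C\ge1$, any ball of radius $C\kappa\sigma_Q$ contains $O\{C^5Z_\Gamma(Q,\kappa)\}$ points of $\Gamma$.

(c) If $W\ne W'$ are primitive sublattices of $\Gamma$ of rank $j$, and $W\cap W'$ has rank $j-i$, then $i\ge1$ and
$$s_Q(W)s_Q(W')\le\alpha_{j-i}(Q)\alpha_{j+i}(Q).$$

Let $K$ be a large integer. The *children* of $Q$ are the $K^2$ equal squares into which it divides. By (3.1), each child $Q'$ satisfies
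$$K^{-2}\|R\|_Q\ll\|R\|_{Q'}\ll\|R\|_Q.\tag{3.2}$$

**LEMMA 3.1.** *There are constants $c,C>0$, independent of $K$, with the following property. If $\sigma_Q\le cK^{-2}$ and $W$ has rank $1\le j\le4$, then the average of $s_{Q'}(W)$ over the children of $Q$ is at most $C(\log K)^2s_Q(W)$.*

PROOF. Rescale $Q$ to the unit square, with coordinates $z=(z_1,z_2)$. Replacing each $R$ by its second-order Taylor polynomial at the origin changes it by $O(\sigma_Q\|R\|_Q)$. By (3.2), if $c$ is small this changes its norms on $Q$ and on every child by a factor of at most two. We may therefore assume that $W$ has a basis $R_1,\dots,R_j$ in the real span of $1,z_1,z_1^2,z_2,z_2^2$. By homogeneity we may take $\operatorname{vol}_Q(W)=1$.

Label the operators $\mathrm{id},\partial_1,\partial_1^2,\partial_2,\partial_2^2$ by $0,1,11,2,22$. For a set $S$ of $j$ labels, let $o(S)$ be the sum of their orders. Let $[S]$ be the determinant obtained by applying these operators to $R_1,\dots,R_j$. It is a polynomial in $z$ of bounded degree. The Cauchy–Binet formula gives
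$$\max_S|[S](z)|\asymp1,\qquad \operatorname{vol}_{Q'}(W)\asymp\max_SK^{-o(S)}|[S](z)|\quad(z\in Q').\tag{3.3}$$

Put $\Pi(z)=\max_{o(S)\le j}|[S](z)|$. We claim that
$$\operatorname{meas}\{z:\Pi(z)\le u\}\ll u\log(2/u),\qquad 0<u\le1.\tag{3.4}$$
By (3.3), it suffices to prove this, for each $S$, on the set where $|[S]|\gg1$. Always $o(S)\le j+2$, and the case $o(S)\le j$ is immediate.

Suppose $o(S)=j+1$. Since $j\le4$, one of the following holds after possibly interchanging the variables.

- The set $S$ contains $11$ but not $1$. Form $S'$ by replacing $11$ by $1$.
- The set $S$ contains $11$ and $1$ but not $0$. Form $S'$ by replacing $1$ by $0$.

In both cases $o(S')=j$ and $\partial_1[S']=\pm[S]$. On each horizontal line, the set where $|[S]|\gg1$ is a union of boundedly many intervals. On each of these, $|[S']|\le u$ holds on a set of length $O(u)$. This gives (3.4).

Suppose $o(S)=j+2$. Up to symmetry, $S$ is $\{11,22\}$, $\{1,11,22\}$ or $\{1,11,2,22\}$, and in each case $[S]$ is constant.

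In the first two cases consider $[1,2]$ and $[0,11,2]$, respectively. Each has order $j$ and is affine in $z_1$. Its coefficient of $z_1$ is an affine function $a(z_2)$ of slope $\pm[S]$. The measure in (3.4) is therefore
$$\ll\int_0^1\min\{1,u/|a(z_2)|\}\,dz_2\ll u\log(2/u).$$

In the third case consider $[0,1,2,22]$ and $[0,1,11,2]$, both of order four. The first is a quadratic in $z_1$ alone and the second is a quadratic in $z_2$ alone. Each has second derivative $\pm[S]$. They are simultaneously at most $u$ in modulus on a set of measure $O(u^{1/2}u^{1/2})$. This proves (3.4).

Finally, (3.3) gives $\operatorname{vol}_{Q'}(W)\gg K^{-j}\{\Pi(z)+K^{-2}\}$ for $z\in Q'$, and (3.4) gives $\int(\Pi+K^{-2})^{-1}\ll(\log K)^2$. The lemma follows. □

**LEMMA 3.2.** *Given $\varepsilon>0$, fix $K$ sufficiently large. Let $\mathscr Q_0$ be a finite family of squares of equal, bounded side, and let $\mathscr Q_\nu$ be the family of their descendants after $\nu$ generations. If the latter have side at least $\sigma$, then uniformly in $\kappa>0$,*
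$$\operatorname{Av}_{\mathscr Q_\nu}Z_\Gamma(Q,\kappa)\ll\sigma^{-\varepsilon}\big\{\operatorname{Av}_{\mathscr Q_0}Z_\Gamma(Q,\kappa)+\kappa^5\sigma^{-1}\big\}.$$
*The last term may be omitted if $\Gamma$ has rank less than five.*

PROOF. Let $\mathscr W$ be any nonempty family of primitive sublattices of $\Gamma$ of the same rank $j$, where $1\le j\le4$. Put $\alpha_{\mathscr W}(Q)=\max_{W\in\mathscr W}s_Q(W)$, and let $W_0$ attain this maximum.

By (c), every other member of $\mathscr W$ satisfies $s_Q(W)^2\le\alpha_{j-i}(Q)\alpha_{j+i}(Q)$ for some $i\ge1$. Apply Lemma 3.1 to $W_0$ and (3.2) to the other members. With $L=C(\log K)^2$ we obtain
$$\operatorname{Av}_{Q'}\alpha_{\mathscr W}(Q')\le L\,\alpha_{\mathscr W}(Q)+C_K\sum_{i=1}^{\min(j,5-j)}\{\alpha_{j-i}(Q)\alpha_{j+i}(Q)\}^{1/2}.\tag{3.5}$$
Only boundedly many generations have side greater than $cK^{-2}$. By (3.2) they cost a constant factor, so we may ignore them.

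For $\omega\ge1$ define
$$a_\nu=\max_{0\le j\le5}\ \omega^{-j(5-j)}\kappa^j\operatorname{Av}_{\mathscr Q_\nu}\alpha_j .$$
Average (3.5) with $\mathscr W$ the full family of rank $j$, and use the Cauchy–Schwarz inequality. The mean of the exponents $j(5-j)$ at $j-i$ and $j+i$ is $j(5-j)-i^2$. Hence the terms of $a_{\nu+1}$ with $1\le j\le4$ are at most $(L+2C_K/\omega)a_\nu$.

The term with $j=0$ equals one. The term with $j=5$ is $O(\kappa^5/\sigma)$, or zero if $\Gamma\ne\Lambda$. Taking $\omega$ large, we find
$$a_{\nu+1}\le\max\{2La_\nu,\ O(\kappa^5/\sigma)\}.$$
Choose $K$ with $2L\le K^\varepsilon$, iterate and apply (a). □

We may assume that $h\le 2b$. The pairs $(x,x')\in[-b,b]^2$ with $|x-x'|\le h$ are covered by $\asymp h^{-1}$ squares $J\times J$, where $J=[ih,(i+2)h]$. From now on $\mathscr Q_0$ denotes this family. Write $\Lambda=D\oplus\Lambda_1$, where
$$D=\mathbb Z(x-x')+\mathbb Z\{g(x)-g(x')\},\qquad \Lambda_1=\mathbb Z+\mathbb Zx+\mathbb Zg(x).$$

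**LEMMA 3.3.** *Uniformly in $\kappa>0$,*
$$\operatorname{Av}_{\mathscr Q_0}Z_\Lambda(Q,\kappa)\ll h^{-\varepsilon}(1+\kappa^2h^{-1}+\kappa^5h^{-1}).$$

PROOF. By (b) we may assume $\kappa\le1$. Let $x_J$ be the midpoint of $J$, and apply (3.1) at $(x_J,x_J)$. Both components of any $R\in D\oplus\Lambda_1$ have norm $O(\|R\|_Q)$, so $Z_\Lambda\ll Z_DZ_{\Lambda_1}$. On $D$ the norm is comparable with
$$h|r-mg'(x_J)|+h^2|m|.$$
In particular,
$$s_Q(D)\asymp h^{-1}\qquad(Q\in\mathscr Q_0).\tag{3.6}$$

A point counted by $Z_{\Lambda_1}$ satisfies, up to constants, the same conditions on $(m,r)$ as a point counted by $Z_D$. Its constant term then has $O(1)$ possible values. Thus $Z_{\Lambda_1}\ll Z_D$.

Next apply Lemma 3.2 to $\Lambda_1$, starting from one fixed square containing $\mathscr Q_0$ and stopping at side $\asymp h$. On $\Lambda_1$ the norm depends only on the horizontal side of the square. By (3.1), intersecting intervals of comparable length give comparable norms. Therefore
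$$\operatorname{Av}_{\mathscr Q_0}Z_{\Lambda_1}(Q,1)\ll h^{-\varepsilon}.$$
(This is a form of Huxley's bound for rational points near a curve.)

If the points counted by $Z_D$ span a plane, then $Z_D\ll\kappa^2/h$ by (a) and (3.6). These squares contribute $O(\kappa^2h^{-1-\varepsilon})$ to the average.

On the other squares we use $Z_\Lambda\ll Z_D^2$. Either $Z_D\ll1$, or the counted points are multiples of one pair $(m,r)$ with $1\le m\ll h^{-1}$ and $|r|\ll m$. In the latter case,
$$Z_D\ll1+\frac{\kappa}{m\{h+|g'(x_J)-r/m|\}}.$$
The numbers $g'(x_J)$ have spacing $\asymp h$. Summing the square of the last fraction over $J$, and then over $(m,r)$, gives $O(\kappa^2h^{-2-\varepsilon})$. Dividing by the number of squares completes the proof. □

We now prove the theorem, taking $\Gamma=\Lambda$. If $T>M^{3/2}$, replace $T$ by $M^{3/2}$. This can only add coincidences, and it changes $\tau$ by a factor of at most two.

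Suppose first that $M\le T\le M^{3/2}$, so that $\tau\asymp hM^2/T$. Put
$$\sigma=(MT)^{-1/2}\le h,\qquad \kappa_0=M\sigma,\qquad d=\kappa_0^2/h.$$
Then
$$d^{-1}=hT/M\ll\tau,\qquad \kappa_0^5/\sigma\asymp d\tau,\qquad h\sigma^{-2}d=M^2.\tag{3.7}$$
Call the last generation with side at least $\sigma$ *final*. It consists of $\asymp h\sigma^{-2}$ squares.

A coincidence, with the appropriate integer $l$, defines an element $R\in\Lambda$. Its gradient vanishes at $(x_v,x_{v'})$, and its value there is at most $T^{-1}=\kappa_0\sigma$ in modulus. If this point lies in a final square $Q$, then (3.1) gives $\|R\|_Q\ll\kappa_0\sigma_Q$. So $Q$ accounts for $O\{Z_\Lambda(Q,\kappa_0)\}$ coincidences.

Apply Lemmas 3.2 and 3.3 with $\kappa=u\kappa_0$, and use (a) and (3.7). For every $u>0$ and every generation up to the final one,
$$\operatorname{Av}_{\mathscr Q_\nu}\kappa_0^j\alpha_j\ll M^\varepsilon d\,u^{-j}(\tau+u^2+\tau u^5),\qquad0\le j\le5.\tag{3.8}$$
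Taking $u=1$ and summing over the final squares proves (i) when $T\ge M$.

If $T<M$, use the final squares belonging to $T=M$. Only the condition on the value of $R$ has been relaxed, so the relevant lattice points lie in $O(M/T)$ translates of the previous ball. By (b) the count is
$$\ll(M/T)M^{2+\varepsilon}(1+hM)\ll M^{2+\varepsilon}\tau.$$
This completes (i).

For (ii), note that $\tau\le1$ forces $T\ge M$. Define
$$\beta(Q)=\max_{j\ne2}\kappa_0^j\alpha_j(Q),\qquad \beta^*(Q)=\kappa_0^2\max_{\operatorname{rank}W=2,\ W\ne D}s_Q(W).$$
In (3.8) take $u=\tau^{1/2}$ for $j\le1$, and $u=\tau^{-1/3}$ for $j\ge3$. This gives
$$\operatorname{Av}_{\mathscr Q_\nu}\beta\ll M^\varepsilon d\,\tau^{1/3}.\tag{3.9}$$
Let $\mathscr E$ be the union of the intervals $J$ for which $\beta(J\times J)>d$. By (3.9) there are $O(M^\varepsilon\tau^{1/3}h^{-1})$ of them.

For $Q\in\mathscr Q_0$, (c) and (3.6) give $d\,\beta^*(Q)\ll\beta(Q)^2$. Hence $\beta^*(Q)\ll\beta(Q)$ on each remaining initial square. Moreover, (3.5) applied to the primitive sublattices of rank two other than $D$ gives
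$$\operatorname{Av}_{Q'}\beta^*(Q')\le L\beta^*(Q)+2C_K\beta(Q).$$
Iterate this inequality and use (3.9) in each generation. The sum of $\beta+\beta^*$ over the final descendants of the remaining initial squares is
$$\ll M^\varepsilon h\sigma^{-2}d\,\tau^{1/3}=M^{2+\varepsilon}\tau^{1/3}.$$

A coincidence with $v\ne v'$ gives an element $R\notin D$. If a final square has such a coincidence, the lattice points in its ball are not all contained in $D$. By (a), their number is $O(\beta+\beta^*)$. This proves (ii). □

PROOF OF THEOREM 2.2. Write $\mathrm e(u)=\exp(2\pi iu)$, and let $\hat\psi$ be the Fourier transform of $\psi$. Call a quantity negligible if it is $O(N^{-a})$ for every $a$. Poisson summation gives
$$X_n(t)=n\delta\sum_{m,r}\hat\psi(m\delta)\int w\Big(\frac{x-t}h\Big)\mathrm e\big[n\{rx-mg(x)\}\big]\,dx.$$
The term $m=r=0$ equals $nh\delta\int w\int\psi$. The other terms with $m=0$ have negligible sum, because $nh\gg N^{1/2}$. Terms with $m<0$ are conjugates of terms with $m>0$.

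For $v=(m,r)$ with $m>0$, the integral equals $\mathrm e\{nF(v)\}c_v(n)$, where
$$c_v(n)=h\int w(u)\,\mathrm e\{-nmh^2\Phi_v(u)\}\,du.$$
Here $\Phi_v''(u)=g''(t+hu)$, and both $\Phi_v$ and $\Phi_v'$ vanish at $u_v=(x_v-t)/h$. All derivatives of $\Phi_v$ of order at least two are bounded, and $nmh^2\gg1$. For real $n\in[N/2,3N]$ and all $j,a\ge0$,
$$|c_v^{(j)}(n)|\ll N^{-j}(mN)^{-1/2}(1+|u_v|)^{-a}.\tag{3.10}$$

When $u_v$ is within distance one of the support of $w$, this is the usual stationary phase estimate. Otherwise, on that support, $|\Phi_v'|\asymp1+|u_v|$ and $|\Phi_v|\ll(1+|u_v|)^2$. Repeated integration by parts then gives (3.10), with an additional factor $(mNh^2)^{-a}$.

Up to a negligible error, we may therefore retain only the terms with
$$m\le N^\varepsilon/\delta,\qquad |x_v-t|\le N^\varepsilon h,\qquad |x_v|\le b,$$
where $b$ depends only on $w$.

Group these terms into ranges $M/2<m\le M$, with $M$ a power of two. To bound the mean square of one group, majorize the indicator of $[N,N+T]$ by a smooth weight on scale $T$, supported in $[N/2,3N]$. Then expand the square.

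By (3.10), the diagonal terms contribute at most a function $D_M(t)$ satisfying
$$\int_0^1D_M\ll\frac{N\delta^2}{M(1+M\delta)^2}\,M^2h=\frac{AM\delta}{(1+M\delta)^2}.$$
Minkowski's inequality therefore gives
$$\int_0^1\Big(\sum_MD_M^{1/2}\Big)^2\ll A.\tag{3.11}$$

Each off-diagonal term contributes $O(N\delta^2/M)$. By (3.10) and Poisson summation in $n$, it is negligible unless $F(v)-F(v')$ is within $N^\varepsilon/T$ of an integer. The surviving pairs are coincidences for the parameters
$$M,\qquad \max(2N^\varepsilon h,M^{-1}),\qquad TN^{-\varepsilon}.$$
The corresponding value of $\tau$ satisfies
$$\tau_M\ll N^{O(\varepsilon)}(\rho+M^{-1/2}).$$

Let $E_M(t)$ be the sum of the absolute values of these contributions. Each pair occurs only for $t$ in an interval of length $2N^\varepsilon h$. Theorem 2.1(i) gives
$$\int_0^1E_M\ll N^{O(\varepsilon)}AM\delta\,(1+\tau_M).\tag{3.12}$$
Apart from a negligible term,
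$$V\ll\Big(\sum_MD_M^{1/2}\Big)^2+\log(2N)\sum_ME_M.\tag{3.13}$$
Thus (3.11) and (3.12) prove (2.2).

For (2.3) we may assume that $\rho$ is smaller than a fixed negative power of $N$, since the bound is otherwise trivial. By (3.12), the ranges with $M\le\rho/\delta$ contribute $O(N^{O(\varepsilon)}A\rho)$ to $\int\sum E_M$.

If $M>\rho/\delta$, then $M^{-1/2}\le\rho^{1/2}$, because $\delta\le\rho^2$. So $\tau_M\ll N^{O(\varepsilon)}\rho^{1/2}$, and Theorem 2.1(ii) applies when the auxiliary $\varepsilon$ is small enough. Discard all $t$ within $N^\varepsilon h$ of any of the resulting sets $\mathscr E$. The discarded set has measure $O(N^{O(\varepsilon)}\rho^{1/6})$. On its complement, the integral of $\sum E_M$ is $O(N^{O(\varepsilon)}A\rho^{1/6})$. Now (2.3) follows from (3.11), (3.13) and $A\ge1$. □

PROOF OF THEOREM 2.3. The vertex counts below are symmetric under reflection in the horizontal axis, so we may take $g''>0$. Extend $g$ to $\mathbb R$ so that $g''$ lies between positive constants and has bounded Hölder norm of order $\gamma-2$.

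Given $h\le1$, convolve $g$ at scale $ch$ with a smooth, compactly supported kernel of integral one whose moments of orders $1,\dots,4$ vanish. For small fixed $c$, the result $g_h$ satisfies
$$|g_h-g|\le h^\gamma/8.$$
It also satisfies the smoothness hypotheses of Theorem 2.2, with constants independent of $h$. We apply that theorem to $g_h$.

Let $J$ be $[t,t+h/2]$ if $t\le\frac12$, and $[t-h/2,t]$ otherwise. Divide $J$ into 64 equal *pieces*. Markov's inequality for derivatives of polynomials gives the following property.

(P) If $P$ has degree at most four, there is a piece on which $P$ has constant sign and $|P|\ge\frac12\sup_J|P|$.

Suppose $Nh^\gamma\le\delta\le1$. Over each piece consider the two strips
$$0<\pm\{y-g(x)\}<\delta/N.\tag{3.14}$$
Choose bump functions with values in $[0,1]$, with $w$ supported in the rescaled piece and $\psi$ supported in $\pm[\frac12,\frac34]$. For $N\le n\le2N$, the resulting $X_n(t)$ is at most the number of vertices in the corresponding strip. Only finitely many pairs $(w,\psi)$ are needed.

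Below, probabilities refer to $t$ uniform on $[0,1]$ and $n$ uniform on the integers of $[N,N+T]$. By Chebyshev's inequality, for some $c_1>0$,
$$\Pr\{\text{some strip (3.14) has fewer than }c_1A\text{ vertices}\}\ll\sum_{(w,\psi)}\int_0^1\min(1,A^{-2}V).\tag{3.15}$$

Put $h_0=N^{-2/(\gamma+1)}\ge N^{-1/2}$ and $\delta_0=Nh_0^\gamma$. Then
$$Nh_0\delta_0=1,\qquad \frac{h_0}{\delta_0^2}=N^\theta,\qquad \frac{h_0}{\delta_0^{1/2}}=N^{(\gamma-5)/(2\gamma+2)},\qquad \frac1{\delta_0}\le N^\theta.\tag{3.16}$$

*Part* (i). Take $h=h_0$ and $\delta=\lambda\delta_0$, where $1\le\lambda\le\delta_0^{-1}$. Then $A=\lambda$, and $\rho\ll1$ by (3.16). The fitting window contains $J$ and is contained in $[t-h_0,t+h_0]$.

Let $P_0$ be the Taylor polynomial of $g$ at $t$, of degree $k$. It miscolors at most $U$ vertices, where $U$ counts the vertices with
$$|x-t|\le h_0,\qquad |y-g(x)|\le Ch_0^\gamma.$$
Majorize $U$ by a smoothed count with $\delta=\delta_0$. Then (2.2) shows that the mean of $U$ is $O(N^\varepsilon)$. By its definition, the fitted polynomial $\hat P$ also miscolors at most $U$ vertices.

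Suppose $|\hat P(t)-g(t)|\ge4\lambda h_0^\gamma$, where $\lambda$ exceeds a large constant. Apply (P) to $\hat P-P_0$. On some piece, $\hat P-g$ has constant sign and modulus greater than $\lambda h_0^\gamma=\delta/N$. So $\hat P$ miscolors every vertex in one of the strips (3.14). Either that strip contains fewer than $c_1\lambda$ vertices, or $U\ge c_1\lambda$. By (2.2), (3.15) and Markov's inequality,
$$\Pr\{|\bar g_{\gamma,n}(t)-g(t)|\ge4\lambda h_0^\gamma\}\ll N^\varepsilon\lambda^{-1}.\tag{3.17}$$

The error is always $O(N^{-1})$. Indeed, $U\ll Nh_0$, whereas for large $C'$ a strip of height $C'/N$ over one piece contains $\gg C'Nh_0$ vertices. Integrating (3.17) over $\lambda$ therefore bounds the mean error by $O(N^\varepsilon h_0^\gamma\log N)$. This proves (i).

*Part* (ii). Take $h=\lambda h_0$ and $\delta=Nh^\gamma$, where $\lambda\ge1$ runs through the powers of two for which $\delta\le1$. Now $A=\lambda^{\gamma+1}$. Say that scale $\lambda$ *fails* if some strip (3.14) is empty.

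Suppose the scale does not fail, and let $f\in\mathscr F_\gamma(B)$ give the same colors as $g$. Each piece contains a point where $f-g\le h^\gamma$ and a point where $f-g\ge-h^\gamma$. Applying (P) to the Taylor polynomial of $f-g$ gives $e_n(t)\ll h^\gamma$.

Also $e_n(t)\ll N^{-1}$ always, since $|f-g|\le n^{-1}$ on every grid column and $f-g$ is Lipschitz. Considering the first scale that does not fail, if there is one, we obtain
$$\operatorname{Av}_n\int_0^1e_n^p\ll h_0^{\gamma p}\Big\{1+\sum_\lambda\lambda^{\gamma p}\Pr(\lambda\text{ fails})\Big\}.\tag{3.18}$$

The first three terms of $\rho$ decrease as $\lambda$ increases. By (3.16), $\rho\ll1$ at every scale. Thus (2.2) and (3.15) give
$$\Pr(\lambda\text{ fails})\ll N^\varepsilon\lambda^{-\gamma-1}.\tag{3.19}$$
Since $\gamma<5$ and $T\ge N^{\theta+\eta}$, those three terms are bounded by a negative power of $N$. So is $\delta^{1/2}$ when $\lambda\le N^{1/20}$. In that range, (2.3) gives
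$$\Pr(\lambda\text{ fails})\ll\lambda^{-\gamma-1}+N^{-c_2}\tag{3.20}$$
for some $c_2\in(0,\frac14)$.

In (3.18), use (3.20) for $\lambda\le N^{c_2/6}$ and (3.19) for larger $\lambda$. Because $\gamma p<\gamma+1<6$, the sum is bounded when $\varepsilon$ is small enough. This proves (ii). □

PROOF OF REMARK 2.5. Polynomials of degree at most four produce only $n^{O(1)}$ colorings of the observed vertices. Consider a coloring that miscolors $\ell\ge2U+C\log n$ vertices in the window. Its residual sum of squares, minus that of $P_0$, has mean at least $\ell/2$. The random part of this difference is twice a signed sum of at most $2\ell$ independent errors. By Chernoff's bound, the difference is nonpositive with probability at most $\exp(-c\ell)$.

For large $C$, a union bound shows that the least-squares polynomial miscolors at most $2U+C\log n$ vertices, except with probability $O(n^{-2})$. The proof of Theorem 2.3(i) applies with this quantity in place of $U$. On the exceptional event, truncation keeps the error bounded. □

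PROOF OF THEOREM 2.4. We use the standard hypercube construction, as in Korostelev and Tsybakov (1993). Choose $h$ between $cN^{-2/(\gamma+1)}$ and twice that number, with $h^{-1}$ an integer and $c$ small. Let $0\le\varphi\le1$ be a nonzero smooth bump supported in $(0,1)$. If $\varphi$ is scaled down sufficiently, all the functions
$$g(x)=x^2+\xi+h^\gamma\sum_{i=0}^{h^{-1}-1}\zeta_i\,\varphi(x/h-i),\qquad \xi\in[0,1],\quad\zeta_i\in\{0,1\},$$
belong to $\mathscr G_\gamma(B)$. Give $\xi$ and the $\zeta_i$ independent uniform distributions.

Fix an integer $n\in[N,2N]$. Since $n\xi$ is uniform modulo one, the expected number of vertices whose color depends on $\zeta_i$ is at most $(nh+1)nh^\gamma\le\frac12$. With probability at least $\frac12$, therefore, $\xi$ is such that the colors carry no information about $\zeta_i$.

On that event, condition on $\xi$ and the other coefficients. The expected error over $[ih,(i+1)h]$ is then at least $\frac12h^{\gamma+1}\int\varphi$. Summing over $i$ gives an expected $L^1$ error of at least $\frac14h^\gamma\int\varphi$. The prior does not depend on $n$, so averaging over $n$ proves the theorem. □

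## REFERENCES

BAMBAH, R. P. and CHOWLA, S. (1947). On numbers which can be expressed as a sum of two squares. *Proc. Nat. Inst. Sci. India* **13** 101–103.

BERESNEVICH, V., DICKINSON, D. and VELANI, S. (2007). Diophantine approximation on planar curves and the distribution of rational points. *Ann. of Math.* **166** 367–426.

BERESNEVICH, V. and YANG, L. (2023). Khintchine's theorem and Diophantine approximation on manifolds. *Acta Math.* **231** 1–30.

CASSELS, J. W. S. (1959). *An Introduction to the Geometry of Numbers.* Springer, Berlin.

COLZANI, L., GARIBOLDI, B. and GIGANTE, G. (2018). Variance of lattice point counting in thin annuli. arXiv:1807.06889.

ESKIN, A., MARGULIS, G. and MOZES, S. (1998). Upper bounds and asymptotics in a quantitative version of the Oppenheim conjecture. *Ann. of Math.* **147** 93–141.

ESKIN, A., MARGULIS, G. and MOZES, S. (2005). Quadratic forms of signature (2,2) and eigenvalue spacings on rectangular 2-tori. *Ann. of Math.* **161** 679–725.

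HALL, P. and RAIMONDO, M. (1998). On global performance of approximations to smooth curves using gridded data. *Ann. Statist.* **26** 2206–2217.

HUANG, J.-J. (2015). Rational points near planar curves and Diophantine approximation. *Adv. Math.* **274** 490–515.

HUXLEY, M. N. (1994). The rational points close to a curve. *Ann. Scuola Norm. Sup. Pisa Cl. Sci.* **21** 357–375.

KENDALL, D. G. (1948). On the number of lattice points inside a random oval. *Quart. J. Math. Oxford* **19** 1–26.

KOROSTELEV, A. P. and TSYBAKOV, A. B. (1993). *Minimax Theory of Image Reconstruction. Lecture Notes in Statist.* **82**. Springer, New York.

LESTER, S. and WIGMAN, I. (2023). Around the Gauss circle problem: Hardy's conjecture and the distribution of lattice points near circles. arXiv:2305.03549.

VAUGHAN, R. C. and VELANI, S. (2006). Diophantine approximation on planar curves: the convergence theory. *Invent. Math.* **166** 103–124.
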